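\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\let\vec\mathbf
\newcommand{\R}{\mathsf{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\rs}{r_{\mathrm{safe}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cost}{Cost}
\newcommand{\rem}{\medskip\noindent\textbf{\textit{Remark.}} }

\title{\LARGE\bf Conformal Safety Maps Valid Along Every Trajectory:\\ A Cube Law and an Optimal Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Egocentric conformal prediction gives each candidate state of a vehicle its own safety margin. However, the candidates are calibrated separately, and the known collision bound is the miscoverage level $\alpha$ multiplied by the number of control inputs. We show that one map of margins can be calibrated online along all dynamically feasible trajectories at once, and we quantify what this costs. For arbitrary bounded prediction errors, a max-plus update limits the misses of every trajectory, on every time interval, to $\alpha$ per step plus a constant. Next, consider a $d$-dimensional crowd with density of order $\lambda$ and conditionally independent errors, a speed limit $v$, and small $\alpha$. Up to a term proportional to its step size, the update needs only the margin that covers one pedestrian at miscoverage of order $\alpha^{d+1}/(\lambda v^d)$. Conversely, every map that is safe along all trajectories must reach this order for most pedestrians. In the plane, this is a cube law. Finally, on finite state spaces, a polynomial-time rule keeps the miss rate of every trajectory at most $\alpha$ in all windows of a given length. Its cost is within a factor $(1+\varepsilon)\alpha/(\alpha-\beta)$ of that of any map with rate $\beta<\alpha$ in the same windows, up to a term proportional to that map's variation. No deterministic rule has a factor below $\alpha/(\alpha-\beta)$ with a polynomial additive term.
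\end{abstract}

\section{Introduction}

A vehicle that moves among pedestrians plans against predictions of their motion, so it needs a margin for prediction errors. \emph{Conformal prediction} (CP) converts observed errors into margins with coverage guarantees~\cite{vovk,lindemann}. \emph{Adaptive conformal prediction} (ACP) keeps a long-run guarantee when the errors follow no fixed distribution~\cite{gibbs,pid}, and it has been combined with model predictive control (MPC) for crowd navigation~\cite{dixit,coconav}.

These navigation methods are \emph{obstacle-centric}: one radius covers the errors of all obstacles. The resulting guarantee holds for any planner that respects the radius, but an error anywhere in the scene restricts motion everywhere. Shin, Lee, and Yang~\cite{shin} proposed \emph{egocentric conformal prediction} (ECP), which replaces the radius by a map of state-dependent margins. The gain in efficiency comes with a weaker guarantee. With $n_u$ control inputs, their bound on the collision frequency is $n_u\alpha$, and they note the difficulty of removing this factor. One can instead calibrate only the executed decisions~\cite{lekeufack}. That protects one closed-loop run, but it certifies nothing for another plan or for another vehicle that reads the same map.

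We ask whether a state-dependent map can retain a guarantee that is independent of the planner, and how conservative it must then be. When nothing is assumed about the environment, such a map has to be valid along \emph{every} trajectory, including one chosen in hindsight. Multivalid methods~\cite{bastani} do not provide this. Their error bounds grow with the logarithm of the number of groups, and the number of trajectories is exponential in the horizon.

We give three answers, all for bounded and fully observed prediction errors.
\begin{itemize}
\item \textbf{Validity (Theorem~\ref{thm:valid}).} Propagating the ACP update along the vehicle dynamics gives level $\alpha$ along every trajectory, with no dependence on the number of inputs, states, or obstacles. The margins never exceed the obstacle-centric radius obtained with the same update.
\item \textbf{The required margin (Theorem~\ref{thm:cube}).} In a homogeneous random crowd with conditionally independent errors, and for small $\alpha$, the right miscoverage level per pedestrian has order $\alpha^{d+1}/(\lambda v^d)$. The lower bound holds for most pedestrians under any map that is safe along all trajectories, however it adapts to the past.
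\item \textbf{The optimal competitive ratio (Theorems~\ref{thm:upper} and~\ref{thm:lower}).} On finite state spaces, a second rule competes in any separable monotone cost with slowly varying maps chosen in hindsight. Let $\alpha$ and $\beta<\alpha$ be the miss rates per window of the rule and of the benchmark. The ratio $\alpha/(\alpha-\beta)$ can be approached in polynomial time, and no deterministic rule with a polynomial additive term improves on it.
\end{itemize}

The closest efficiency results concern a single sequence of decisions. Srinivas~\cite{srinivas} obtains the trade-off between interval length and mistakes against a benchmark that is valid on average over the whole horizon. There, a constant factor in length forces an unbounded factor in mistakes. Yeh et al.~\cite{yeh} obtain sublinear regret against fixed decisions that are unsafe in a sublinear number of rounds. Our benchmark may miss at a positive rate, but it must respect that rate in every window, as in weakly hard real-time systems~\cite{bernat}. Several of our tools are classical. The exponent $d+1$ and the chain counting behind it come from last-passage percolation~\cite{hammersley,bollobas}, and our first update resembles polynuclear growth~\cite{prahofer}. The second rule borrows from local-ratio charging~\cite{baryehuda} and credit-based caching~\cite{young}. The lower bound on its ratio is in the spirit of approximate fingerprints~\cite{angluin}.

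Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:review} explains why separate calibration is insufficient. Section~\ref{sec:maxplus} presents the max-plus update and the cube law. Section~\ref{sec:cost} treats cost efficiency. Two proofs are deferred to the appendices.

\section{The Setup}\label{sec:setup}

\subsection{Notations}

We write $\I[\cdot]$ for an indicator, $[z]_+=\max(z,0)$, and $\dist(\vec x,\vec Y)=\inf_{\vec y\in\vec Y}\|\vec x-\vec y\|$. Balls are closed and Euclidean. Time takes the values $0,1,\ldots$, and time intervals are sets of consecutive integers. Throughout, $\alpha\in(0,1)$.

\subsection{Navigation in Dynamic Environments}

The vehicle has state space $\mathcal X$, input space $\mathcal U$, and dynamics $f_r$. Each state has a position in $\mathbb R^d$, and distances refer to that position. We write $\vec x\to\vec x'$ if $\vec x'=f_r(\vec x,\vec u)$ for some $\vec u\in\mathcal U$, or if $\vec x'=\vec x$. Allowing the vehicle to stay in place only enlarges the set of motions to be certified. A \emph{trajectory} is a sequence $(\vec x_t)$, indexed by a time interval, with $\vec x_t\to\vec x_{t+1}$. We write $\vec x\to^n\vec x'$ if $n$ transitions lead from $\vec x$ to $\vec x'$.

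The obstacles form a nonempty countable set $\mathcal O$. Obstacle $o$ is at $\vec y^o_t$ at time $t$, and $\hat{\vec y}^o_t$ is the prediction made one step earlier. The sets of true and predicted positions are $\vec Y_t$ and $\hat{\vec Y}_t$. We assume that $\vec Y_t$ is observed at time $t$ and that the errors
\[
\xi^o_t\coloneqq\vec y^o_t-\hat{\vec y}^o_t\quad\text{satisfy}\quad\|\xi^o_t\|\le B
\]
for a known $B>0$. A state $\vec x$ is \emph{in collision} at time $t$ if $\dist(\vec x,\vec Y_t)<\rs$, where $\rs>0$. Except in Section~\ref{sec:crowd}, the obstacle motion is otherwise arbitrary. It may react to the vehicle, in which case all statements refer to the motion that actually occurs.

\section{Egocentric CP and Planner Selection}\label{sec:review}

\subsection{Brief Review of ECP}

The egocentric score of~\cite{shin} is
\[
s_t(\vec x)\coloneqq\bigl[\dist(\vec x,\hat{\vec Y}_t)-\dist(\vec x,\vec Y_t)\bigr]_+ .
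\]
By the triangle inequality, $0\le s_t(\vec x)\le\bar s_t\le B$, where $\bar s_t\coloneqq\sup_o\|\xi^o_t\|$ is the obstacle-centric score.

A \emph{map} is a sequence of functions $\R_t:\mathcal X\to\mathbb R$. An online rule issues $\R_t$ before it sees $\vec Y_t$. The map \emph{certifies} $\vec x$ at time $t$ if
\[
\dist(\vec x,\hat{\vec Y}_t)\ge\rs+\R_t(\vec x),
\]
which is the constraint passed to the planner. It has a \emph{miss} at $(t,\vec x)$ if
\[
e_t(\vec x)\coloneqq\I[s_t(\vec x)>\R_t(\vec x)]
\]
equals one. A \emph{false certificate} is a certified state that is in collision. Every false certificate is a miss.

ECP runs a separate ACP procedure for each state or, in its tractable form, for each input sequence. For the latter form,~\cite[Theorem~1]{shin} bounds the long-run collision frequency by $n_u\alpha$, provided that the MPC problem is always feasible.

\subsection{Limitations of Separate Calibration}

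The bound $n_u\alpha$ is vacuous once $n_u\ge1/\alpha$. Coverage at every fixed state does not suffice either. Let one pedestrian walk along a line at a speed that the vehicle can match, and let each prediction lag behind by $B\ge\rs$. At any fixed state the score is eventually zero, so the map $\R_t\equiv0$ has long-run miscoverage zero there. Yet the trajectory that follows the pedestrian is certified and in collision at every step.

We therefore call a map \emph{$(\alpha,K)$-valid} if, for every finite interval $I$ and every trajectory $(\vec x_t)_{t\in I}$,
\begin{equation}\label{eq:valid}
\sum_{t\in I}e_t(\vec x_t)\le\alpha|I|+K .
\end{equation}
Under such a map, any vehicle with any planner is in collision during at most $\alpha|I|+K$ of its certified steps in $I$. This holds for arbitrarily many vehicles at once. No feasibility assumption is needed for this count, although it says nothing about steps taken without a certificate.

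\section{Calibration Along Every Trajectory}\label{sec:maxplus}

\subsection{Max-Plus Calibration}

Fix a step size $\gamma>0$. The obstacle-centric quantile tracker~\cite{pid} is
\[
\bar\R_0=0,\qquad\bar\R_{t+1}=\bar\R_t+\gamma\bigl(\I[\bar s_t>\bar\R_t]-\alpha\bigr).
\]
We apply this step at every state and then let each state inherit the largest value among its predecessors:
\begin{equation}\label{eq:update}
\R_0\equiv0,\qquad
\R_{t+1}(\vec x)=\max_{\vec x'\to\vec x}\Bigl\{\R_t(\vec x')+\gamma\bigl(e_t(\vec x')-\alpha\bigr)\Bigr\}.
\end{equation}
The maximum is attained, because $\R_t$ takes values in the finite set $\{\gamma(j-\alpha t):0\le j\le t\}$. The following lemma compares~\eqref{eq:update} with an arbitrary map.

\begin{lemma}\label{lem:compare}
Let $\R^*$ be a nonnegative map with miss indicators $e^*_t$. For every $(t,\vec x)$, there are a time $\tau\le t$ and a trajectory $\vec x_\tau,\ldots,\vec x_t=\vec x$ such that the map~\eqref{eq:update} satisfies
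\[
\R_t(\vec x)\le\R^*_\tau(\vec x_\tau)+\gamma+\gamma\sum_{u=\tau}^{t-1}\bigl(e^*_u(\vec x_u)-\alpha\bigr).
\]
\end{lemma}

\begin{proof}
Tracing maximizers in~\eqref{eq:update} backward gives a trajectory $\vec x_0,\ldots,\vec x_t=\vec x$ with
\[
\R_{u+1}(\vec x_{u+1})=\R_u(\vec x_u)+\gamma\bigl(e_u(\vec x_u)-\alpha\bigr),\qquad 0\le u<t .
\]
Let $\tau\le t$ be the last time at which $\R_\tau(\vec x_\tau)\le\R^*_\tau(\vec x_\tau)$. It exists since $\R_0\equiv0$. For $\tau<u<t$, our margin is the larger one, so $e_u(\vec x_u)\le e^*_u(\vec x_u)$. Also $e_\tau(\vec x_\tau)\le1+e^*_\tau(\vec x_\tau)$. Summing the identity over $\tau\le u<t$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:valid}
For any dynamics and any sequence of errors bounded by $B$, the map~\eqref{eq:update} has the following properties.
\begin{enumerate}
\item[(i)] It is $(\alpha,1+B/\gamma)$-valid.
\item[(ii)] $\R_t(\vec x)\le\bar\R_t$ for all $t$ and $\vec x$.
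\item[(iii)] If $\R^*\ge0$ is $(\beta,K)$-valid with $\beta\le\alpha$ and $K\ge0$, even if it is chosen in hindsight, then
\[
\R_t(\vec x)\le\gamma(K+1)+\sup\bigl\{\R^*_{t-n}(\vec x')-\gamma(\alpha-\beta)n:\ 0\le n\le t,\ \vec x'\to^n\vec x\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A margin increases only after a miss, in which case it was below $B$. It decreases only after a covered step, in which case it was nonnegative. Taking maxima preserves bounds, so induction gives
\[
-\gamma\alpha\le\R_t(\vec x)\le B+\gamma(1-\alpha).
\]
Take a trajectory on $I=[t_1,t_2]$ and set $\vec x_{t_2+1}=\vec x_{t_2}$. By~\eqref{eq:update},
\[
\gamma\sum_{t\in I}\bigl(e_t(\vec x_t)-\alpha\bigr)\le\sum_{t\in I}\bigl(\R_{t+1}(\vec x_{t+1})-\R_t(\vec x_t)\bigr)\le B+\gamma .
\]

(ii) Suppose that the claim holds at time $t$, and fix $\vec x'$. The difference $\bar\R_t-\R_t(\vec x')$ is a nonnegative multiple of $\gamma$. If it is zero, then $e_t(\vec x')\le\I[\bar s_t>\bar\R_t]$, since $s_t(\vec x')\le\bar s_t$. Otherwise, $\R_t(\vec x')+\gamma e_t(\vec x')\le\bar\R_t$. In both cases, the term for $\vec x'$ in~\eqref{eq:update} is at most $\bar\R_{t+1}$.

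(iii) In Lemma~\ref{lem:compare}, put $n=t-\tau$. The sum is at most $K-(\alpha-\beta)n$.
\end{proof}

By (ii), every state certified by the obstacle-centric tracker remains certified. Thus, from any state, replacing its constraints by ours cannot increase the optimal MPC cost. The comparison in~\cite[Proposition~1]{shin} assumes equal ACP parameters, whereas here both procedures adapt freely. By (iii), our largest margin is within $\gamma(K+1)$ of the largest margin of any nonnegative $(\alpha,K)$-valid map. When $\beta<\alpha$ and $\R^*\le B$, the comparison is local: only states within $B/(\gamma(\alpha-\beta))$ transitions matter.

\rem On a finite state space, one update is a single pass over the transitions. A continuous state space can be partitioned into cells. Give each cell the supremum of its scores, and join two cells whenever some transition does. Then (i) holds for all trajectories of the original system, without discretizing the inputs.

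\rem For $i$-step predictions, run~\eqref{eq:update} on the $i$-step scores. At time $t-i$, the planner knows $\R_{t-i+1}$ and can use
\[
\tilde\R_t(\vec x)\coloneqq(i-1)\gamma(1-\alpha)+\max_{\vec x'\to^{i-1}\vec x}\R_{t-i+1}(\vec x').
\]
Unrolling~\eqref{eq:update} gives $\R_t\le\tilde\R_t\le\R_t+(i-1)\gamma$. Hence the delay preserves (i) and adds at most $(i-1)\gamma$ to the margin.

\subsection{The Required Margin in a Random Crowd}\label{sec:crowd}

We now determine how large the margins must be. In this subsection, $\mathcal X=\mathbb R^d$, and $\vec x\to\vec x'$ means $\|\vec x-\vec x'\|\le v$. The crowd is random. With respect to a filtration $(\mathcal F_t)_{t\ge-1}$, the positions $\vec y^o_t$ are known at time $t$, while $\hat{\vec y}^o_t$ and $\R_t$ are known at time $t-1$. Maps are assumed measurable and may be randomized. We assume that the crowd is homogeneous in the following sense.

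\medskip\noindent
\textbf{(H)} There are $D\ge\rs+B$ and $0<\lambda_-\le\lambda$ such that, at all times, every ball of radius $\varrho\ge D$ contains between $\lambda_-\varrho^d$ and $\lambda\varrho^d$ predicted positions.
\medskip

The predicted positions may otherwise depend on the past in any way. We say that pedestrian $o$ \emph{escapes} at time $t$ if $\vec y^o_t$ is at distance less than $\rs$ from some certified state. Let $\pi^o_t$ be the probability of this event given $\mathcal F_{t-1}$. Define
\[
p_\alpha\coloneqq\frac{\alpha^{d+1}}{\lambda v^d},\qquad\eta_d\coloneqq\frac1{8e(4d)^d}.
\]

\begin{theorem}\label{thm:cube}
Assume \textup{(H)}.
\begin{enumerate}
\item[(i)] Let $\alpha\le v/(4D)$, and let $r\ge0$ satisfy $\mathbb P[\|\xi^o_t\|>r\mid\mathcal F_{t-1}]\le\eta_dp_\alpha$ for all $o$ and $t$. Then, for every $t$, every ball $A$ of radius $2D$, and every $h\ge0$, the map~\eqref{eq:update} satisfies
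\[
\mathbb P\Bigl[\sup_{\vec x\in A}\R_t(\vec x)>r+\gamma(1+h)\Bigr]\le2e^{-h}.
\]
\item[(ii)] Suppose that, for each $t$, the errors $(\xi^o_t)_{o\in\mathcal O}$ are independent given $\mathcal F_{t-1}$. Consider any map under which, with probability one, every infinite trajectory meets false certificates with upper limiting frequency at most $\alpha$. Let $0<\varepsilon<1$ and $\alpha\le\varepsilon\min\{1,v/(4D)\}$, and let $A$ be any ball of radius $v\lceil\varepsilon/\alpha\rceil/4$. Among the pedestrians predicted in $A$ at time $t$, let $\theta_t$ be the fraction with $\pi^o_t\ge4^d\varepsilon^{-(d+1)}p_\alpha$. Then
\begin{equation}\label{eq:fraction}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\theta_t]\le\frac{8\varepsilon\lambda}{\lambda_-}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cube}. Part (i) counts the chains of large errors that one trajectory can visit. Part (ii) constructs a trajectory that collects escapes. When the pedestrians are separated, (ii) becomes a lower bound on the margins themselves.

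\begin{corollary}\label{cor:margin}
In the setting of Theorem~\ref{thm:cube}(ii), suppose that the predicted positions are always at least $2(\rs+B)$ apart. Let $r\ge0$ satisfy $\mathbb P[\|\xi^o_t\|>r\mid\mathcal F_{t-1}]\ge4^d\varepsilon^{-(d+1)}p_\alpha$ for all $o$ and $t$. Then~\eqref{eq:fraction} also holds for the fraction of pedestrians predicted in $A$ such that $\R_t\le r$ throughout the ball of radius $D$ around $\hat{\vec y}^o_t$.
\end{corollary}

\begin{proof}
It suffices to show that such a pedestrian escapes whenever $\|\xi^o_t\|>r$. On the ray from $\hat{\vec y}^o_t$ through $\vec y^o_t$, take the point $\vec x$ at distance $\max\{\rs+r,\|\xi^o_t\|\}$ from $\hat{\vec y}^o_t$. Then $\|\vec x-\vec y^o_t\|<\rs$. Since $r<B$, the chosen distance is at most $\rs+B\le D$. Thus $\R_t(\vec x)\le r$, and all other predicted positions are at distance at least $\rs+B$ from $\vec x$. Hence $\vec x$ is certified.
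\end{proof}

In such a crowd, the required margin is therefore an upper quantile of a \emph{single} pedestrian's error, at a level of order
\[
p_\alpha=\frac{\alpha}{\lambda(v/\alpha)^d}.
\]
The update~\eqref{eq:update} attains this margin up to $O(\gamma)$ without knowing the density or the error distribution. The denominator counts the pedestrians within the distance that the vehicle can travel between two permitted misses. This number takes the place of both $n_u$ and the total size of the crowd. In contrast, with i.i.d.\ errors in an infinite crowd, $\bar s_t$ almost surely equals the essential supremum of the error norm.

\rem Suppose that each error exceeds $r$ with conditional probability at most $p$. For one vehicle whose state is known at time $t-1$, the constant margin $r$ misses with conditional probability at most $\lambda(2D)^dp$, by~\eqref{eq:culprit} below. A level proportional to $\alpha$ then suffices, so the additional power $\alpha^d$ is the price of certifying every trajectory. A deterministic rule that promises level $\alpha$ for all environments and all planners must pay it. Indeed, each realization of the crowd is an environment, and each trajectory is an open-loop plan.

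\section{Cost-Efficient Calibration}\label{sec:cost}

Theorem~\ref{thm:valid}(iii) compares each margin with the largest benchmark margin nearby. This can be wasteful in an uneven scene, where one unpredictable doorway raises the margins around it. We now compete with the \emph{total} cost of the benchmark, again for arbitrary obstacle motion.

\subsection{Calibration with Accounts}

Let $\mathcal X$ be finite, and restrict margins to levels $0=r_0<r_1<\cdots<r_L=B$. For integers $0\le k\le M$, call a map \emph{$k$-in-$M$ valid} if every trajectory on an interval of at most $M$ times has at most $k$ misses. Such a map is $(k/M,k)$-valid in the sense of~\eqref{eq:valid}.

Using margin $r$ at $(t,\vec x)$ costs $c_t(\vec x,r)\in[0,1]$, where $c_t(\vec x,\cdot)$ is nondecreasing and $c_t(\vec x,0)=0$. The function $c_t$ is arbitrary and is revealed together with $s_t$. We set
\[
\Cost_T(\R)\coloneqq\sum_{t=0}^{T-1}\sum_{\vec x\in\mathcal X}c_t\bigl(\vec x,\R_t(\vec x)\bigr).
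\]
The choice $c_t(\vec x,r)=r/B$ measures the total margin. Another choice is the indicator that $\vec x$ is certified with margin $0$ but not with margin $r$, which counts the states lost to the planner. Restricting this indicator to the state requested by a nominal controller counts vetoes, with the benchmark evaluated on the same requests.

Before $\R_t$ is issued, each state receives a \emph{label} $\kappa_t(\vec x)$ from a finite set, and at most $m$ states share a label at any time. The label may be the state itself, in which case $m=1$. It may also record the nearest predicted pedestrian and the bearing to that pedestrian, which lets a benchmark's margins move with the crowd. A \emph{benchmark} is any map of the form $\R^*_t(\vec x)=r_{j^*_t(\kappa_t(\vec x))}$, where $j^*_t$ assigns a level index to each label. Its variation is
\[
\Delta_T\coloneqq\sum_{t=0}^{T-1}\sum_\kappa\bigl[j^*_t(\kappa)-j^*_{t-1}(\kappa)\bigr]_+,\qquad j^*_{-1}\equiv0 .
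\]

Algorithm~\ref{alg:accounts} keeps an \emph{account} $g=(\kappa,j)$ for every label $\kappa$ and every $1\le j\le L$. Its \emph{rent} is the incremental cost of level $j$:
\[
\phi_t(g)\coloneqq\sum_{\vec x:\,\kappa_t(\vec x)=\kappa}\bigl(c_t(\vec x,r_j)-c_t(\vec x,r_{j-1})\bigr)\in[0,m].
\]
The algorithm blocks a state when some trajectory into it has exhausted its misses. These misses then fund higher margins for their labels. Let
\[
V\coloneqq\max_{\vec x}\sum_{n=1}^{M-1}\bigl|\{\vec x':\vec x\to^n\vec x'\}\bigr|\le M|\mathcal X| .
\]

\begin{algorithm}[t]
\caption{Calibration with accounts}\label{alg:accounts}
\begin{algorithmic}[1]
\STATE \textbf{Input}: integers $1\le k\le M$ and $\varepsilon\in(0,1]$; set $w=(V+m)/\varepsilon$ and all balances to zero;
\FOR{$t=0,1,\ldots$}
\STATE Declare $\vec x$ \emph{blocked} if some trajectory on $[\max\{0,t-M+1\},t]$ that ends at $\vec x$ has at least $k$ misses before time $t$; choose $k$ misses of one such trajectory as the \emph{witness} of $\vec x$;
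\STATE For each blocked state in turn, if no miss in its witness is marked, \emph{accept} the witness: mark its $k$ misses and, for each of them, deposit $w$ in its assigned account;\label{line:deposit}
\STATE Set $\R_t(\vec x)=B$ if $\vec x$ is blocked; otherwise set $\R_t(\vec x)=r_j$, where $j\in\{0,\ldots,L\}$ is the largest index such that the accounts $(\kappa_t(\vec x),1),\ldots,(\kappa_t(\vec x),j)$ all have positive balances;
\STATE Observe $s_t$ and $c_t$; assign each miss $(t,\vec x)$ with margin $r_j$ to the account $(\kappa_t(\vec x),j+1)$;
\STATE Subtract $\phi_t(g)$ from every account $g$ with a positive balance;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The margin $B$ never misses, so the assignment of misses is well defined. Blocked states and their witnesses are found by dynamic programming over $M$ layers. Each step therefore takes polynomial time.

\begin{theorem}\label{thm:upper}
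For any sequence of scores in $[0,B]$, labels, and costs as above, the map of Algorithm~\ref{alg:accounts} is $k$-in-$M$ valid. Moreover, for every $T$, every integer $0\le k^*<k$, and every benchmark $\R^*$ that is $k^*$-in-$M$ valid on $[0,T-1]$,
\begin{equation}\label{eq:competitive}
\Cost_T(\R)\le(1+\varepsilon)\,\frac{k}{k-k^*}\left(\Cost_T(\R^*)+\frac{2mM(V+m)}{\varepsilon}\,\Delta_T\right).
\end{equation}
\end{theorem}

With $\alpha=k/M$ and $\beta=k^*/M$, the ratio $k/(k-k^*)$ equals $\alpha/(\alpha-\beta)$. The algorithm does not need to know $\beta$. For a benchmark whose level indices do not change, the additive term is bounded uniformly in $T$.

\begin{proof}
Suppose that a trajectory had $k+1$ misses within $M$ consecutive times. Extend it backward by staying in place if necessary. The state of the last of these misses was then blocked and had margin $B$, a contradiction. This proves validity.

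Let $Q$ be the number of witnesses accepted before time $T$. Accepted witnesses are disjoint, so exactly $kQ$ misses are marked.

\emph{Step 1: the cost of the algorithm.}
After line~\ref{line:deposit}, the witness of every blocked pair $(t,\vec x)$ contains a marked miss $(u,\vec x')$. It satisfies $1\le t-u\le M-1$ and $\vec x'\to^{t-u}\vec x$. Hence there are at most $VkQ$ blocked pairs, each of cost at most one.

By telescoping over levels, the cost of the unblocked pairs is at most the total rent paid. The deposits total $wkQ$. An account pays only when its balance is positive, so its balance always exceeds $-m$. At most $kQ$ accounts ever receive a deposit, and the others pay nothing. The total rent is thus at most $(w+m)kQ$, and
\begin{equation}\label{eq:alg-cost}
\Cost_T(\R)\le(V+w+m)kQ=(1+\varepsilon)wkQ .
\end{equation}

\emph{Step 2: balances are bounded.}
Let $b_t(g)$ be the balance of $g$ just after line~\ref{line:deposit} at time $t$. A miss at time $u$ is assigned to $g$ only if $b_u(g)\le0$, and at most $m$ misses are assigned to $g$ at that time. Such a miss can be marked only during $[u+1,u+M-1]$.

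Given $t$, let $u\le t$ be the last time with $b_u(g)\le0$. It exists because $b_0(g)=0$. Every deposit into $g$ during $[u+1,t]$ comes from a miss that occurred in $[u-M+2,u]$. Therefore,
\begin{equation}\label{eq:balance}
-m<b_t(g)\le m(M-1)w .
\end{equation}

\emph{Step 3: the cost of the benchmark.}
Say that $\R^*$ \emph{holds} $g=(\kappa,j)$ at time $t$ if $j^*_t(\kappa)\ge j$. Then $\Cost_T(\R^*)$ is the sum of $\phi_t(g)$ over all pairs $(t,g)$ with $t<T$ at which $g$ is held. The number of maximal holding intervals in $[0,T-1]$, summed over all accounts, is $\Delta_T$.

Fix an account $g$ and a maximal holding interval $I=[t_1,t_2]$. Let $n_{g,I}$ count the marked misses that are assigned to $g$ and occurred during $I$. Those marked by time $t_2$ produce deposits during $[t_1+1,t_2]$. By~\eqref{eq:balance}, these deposits total at most
\[
b_{t_2}(g)-b_{t_1}(g)+\sum_{t\in I}\phi_t(g)\le m(M-1)w+m+\sum_{t\in I}\phi_t(g).
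\]
Those marked after $t_2$ occurred in $[t_2-M+2,t_2]$, so there are at most $m(M-1)$ of them. Since $w\ge m\ge1$,
\begin{equation}\label{eq:interval}
w\,n_{g,I}\le\sum_{t\in I}\phi_t(g)+2mMw .
\end{equation}

Each accepted witness lies on one trajectory within $M$ consecutive times. Hence at least $k-k^*$ of its elements are not misses of $\R^*$. If such an element $(u,\vec x')$ is assigned to $(\kappa,j)$, then
\[
\R^*_u(\vec x')\ge s_u(\vec x')>r_{j-1},
\]
so $\R^*$ holds $(\kappa,j)$ at time $u$. It follows that $\sum_{g,I}n_{g,I}\ge(k-k^*)Q$. Summing~\eqref{eq:interval} yields
\[
w(k-k^*)Q\le\Cost_T(\R^*)+2mMw\Delta_T .
\]
Combining this with~\eqref{eq:alg-cost} gives~\eqref{eq:competitive}.
\end{proof}

\subsection{Optimality of the Ratio}

The factor $\alpha/(\alpha-\beta)$ cannot be improved by a deterministic rule, even with unlimited computation, unless the rule takes exponentially long to adapt.

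\begin{theorem}\label{thm:lower}
Let $1\le k^*<k<M$ be integers, and let $0<\varepsilon<k^*/k$. Consider $n=\lceil k/\varepsilon\rceil$ states with all transitions allowed, levels $\{0,B\}$, and each state as its own label. Take any deterministic online rule whose map $\R$ is $k$-in-$M$ valid on all sequences. Let $T$ be a multiple of $M$ with $T+1<e^{2\varepsilon^2k}$. Then there are scores, costs, an integer $T'\ge(1-k/M)T$, and a time-invariant $k^*$-in-$M$ valid benchmark $\R^*$ such that
\[
\Cost_T(\R)\ge(1-\varepsilon)nT',\qquad
\Cost_T(\R^*)\le\Bigl(\frac{k-k^*}{k}+2\varepsilon\Bigr)nT' .
\]
Consequently, for fixed rational rates $0<\beta<\alpha<1$ and any $\mu<\alpha/(\alpha-\beta)$, no deterministic $k$-in-$M$ valid rule guarantees
\[
\Cost_T(\R)\le\mu\Cost_T(\R^*)+\mathrm{poly}(|\mathcal X|,M)\,(1+\Delta_T)
\]
on all such instances with $k=\alpha M$ and $k^*=\beta M$.
\end{theorem}

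The proof is in Appendix~\ref{app:lower}. The environment causes a miss whenever the rule leaves enough states unprotected. A random benchmark remains valid against this environment for an exponentially long time.

\rem The construction chooses each cost after seeing the current map. If the cost is instead fixed at $c_t(\vec x,r)=r/B$, the same argument gives the lower bound $(1-\alpha)\alpha/(\alpha-\beta)$ on the ratio.

\section{Conclusions and Future Work}

A state-dependent conformal map can have the same planner-independent guarantee as an obstacle-centric radius. In a homogeneous planar crowd with conditionally independent errors, and for small $\alpha$, the price is a per-pedestrian miscoverage level proportional to $\alpha^3$. In arbitrary environments on finite state spaces, $\alpha/(\alpha-\beta)$ is the best deterministic competitive ratio with a polynomial additive term.

Several questions remain. The constants in Theorem~\ref{thm:cube} are not sharp, and Theorem~\ref{thm:lower} does not cover randomized rules. Our maps need observations of the obstacles throughout the region being certified. Finally, they bound false certificates but do not ensure that a certified motion always exists.

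\appendix

\section{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

\begin{proof}[Proof of (i)]
Put $p=\eta_dp_\alpha$. We first show that
\begin{equation}\label{eq:culprit}
s_u(\vec x)>r\quad\Longrightarrow\quad\|\xi^o_u\|>r\ \text{ and }\ \|\hat{\vec y}^o_u-\vec x\|\le2D\ \text{ for some }o .
\end{equation}
By (H) and the bound on the errors, $\vec Y_u$ is locally finite. Let $o$ be a pedestrian whose true position is nearest to $\vec x$. Then
\[
\|\xi^o_u\|\ge\|\vec x-\hat{\vec y}^o_u\|-\|\vec x-\vec y^o_u\|\ge\dist(\vec x,\hat{\vec Y}_u)-\dist(\vec x,\vec Y_u)>r .
\]
By (H), $\dist(\vec x,\hat{\vec Y}_u)\le D$. Thus $\|\vec x-\vec y^o_u\|\le D$ and $\|\vec x-\hat{\vec y}^o_u\|\le D+B\le2D$, which proves~\eqref{eq:culprit}.

Let $\vec z_0$ be the center of $A$. Consider times $0\le u_1<\cdots<u_j<t$ and pedestrians $o_1,\ldots,o_j$, where $j\ge1$. Write
\[
\vec z_i=\hat{\vec y}^{o_i}_{u_i},\qquad n_0=t-u_1,\qquad n_i=u_{i+1}-u_i\quad(1\le i<j).
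\]
Call this sequence a \emph{chain} if $\|\xi^{o_i}_{u_i}\|>r$ for $1\le i\le j$ and
\[
\|\vec z_{i+1}-\vec z_i\|\le4D+vn_i,\qquad0\le i<j .
\]
Let $W$ be the maximum of zero and the values $j-\alpha n_0$ over all chains.

Apply Lemma~\ref{lem:compare} with $\R^*\equiv r$ at a point $\vec x\in A$. If the resulting trajectory has no score above $r$ during $[\tau,t-1]$, then $\R_t(\vec x)\le r+\gamma$. Otherwise, by~\eqref{eq:culprit} and the speed limit, the times of those scores support a chain with $u_1\ge\tau$. In both cases,
\begin{equation}\label{eq:W}
\sup_{\vec x\in A}\R_t(\vec x)\le r+\gamma(1+W).
\end{equation}

Fix the times $u_1,\ldots,u_j$. Given $\mathcal F_{u_j-1}$ and the first $j-1$ pedestrians, (H) leaves at most $\lambda(4D+vn_{j-1})^d$ choices for $o_j$. Each has an error above $r$ with conditional probability at most $p$. Conditioning successively, the expected number of chains with these times is at most
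\[
\prod_{i=0}^{j-1}p\lambda(4D+vn_i)^d .
\]
Since $n_1+\cdots+n_{j-1}\le n_0$, we have $n_0\ge\frac12\sum_{i=0}^{j-1}n_i$. The numbers $n_0,\ldots,n_{j-1}\ge1$ determine the times. Bounding the maximum by a sum therefore gives
\[
\mathbb E[e^W]\le1+\sum_{j\ge1}\sigma^j,\qquad
\sigma\coloneqq e\,p\lambda\sum_{n\ge1}(4D+vn)^de^{-\alpha n/2}.
\]
The assumption on $\alpha$ gives $4D+vn\le(v/\alpha)(1+\alpha n)$. Also, $(1+z)^d\le(4d)^de^{z/4}$ for $z\ge0$, and $\sum_{n\ge1}e^{-\alpha n/4}\le4/\alpha$. Hence
\[
\sigma\le4e(4d)^d\,\frac{p\lambda v^d}{\alpha^{d+1}}=\frac12 ,
\]
so $\mathbb E[e^W]\le2$. Markov's inequality and~\eqref{eq:W} complete the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Set
\[
\ell=\lceil\varepsilon/\alpha\rceil,\qquad p=4^d\varepsilon^{-(d+1)}p_\alpha,\qquad\bar n=\lambda(v\ell/4)^d .
\]
The assumptions imply $v\ell/4\ge D$ and $\alpha\ell\le2\varepsilon$. Moreover, $p\ell\bar n=(\alpha\ell/\varepsilon)^{d+1}\ge1$. We may assume $p\le1$, since otherwise $\theta_t=0$.

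Divide time into blocks $I_j=[j\ell,(j+1)\ell-1]$. Let $E_t$ be the event that some pedestrian predicted in $A$ escapes at time $t$. Let $Z_j$ be the indicator that $E_t$ occurs for some $t\in I_j$.

\emph{Step 1: few blocks contain an escape.}
If $E_t$ occurs, there is a false certificate within $\rs+B\le v\ell/4$ of $A$. All such points lie in one ball of radius $v\ell/2$, so any two are at most $v\ell$ apart. Times in distinct blocks of the same parity differ by more than $\ell$. Therefore, one trajectory can visit a false certificate in every even block with $Z_j=1$, by moving along straight segments. A second trajectory does the same for the odd blocks.

Applying the hypothesis to these two trajectories gives $\limsup_JJ^{-1}\sum_{j<J}Z_j\le2\alpha\ell$ almost surely. By Fatou's lemma for bounded variables,
\begin{equation}\label{eq:blocks}
\limsup_{J\to\infty}\frac1J\sum_{j<J}\mathbb E[Z_j]\le2\alpha\ell\le4\varepsilon .
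\end{equation}

\emph{Step 2: blocks without an escape control the escape probabilities.}
Let $N_t\le\bar n$ be the number of pedestrians predicted in $A$ with $\pi^o_t\ge p$. Given $\mathcal F_{t-1}$, the certified set is fixed, and each escape depends on one error only. The escapes are thus conditionally independent, and
\[
\mathbb P[E_t\mid\mathcal F_{t-1}]\ge1-(1-p)^{N_t}\ge\frac{pN_t}{1+pN_t}\ge\frac{N_t}{1/p+\bar n}.
\]
Fix $j$, and let $\tau$ be the first time in $I_j$ at which $E_t$ occurs, with $\tau=\infty$ if there is none. For $t\in I_j$, the event $\{\tau\ge t\}$ belongs to $\mathcal F_{t-1}$. Hence
\[
\sum_{t\in I_j}\mathbb E\bigl[N_t\I[\tau\ge t]\bigr]\le(1/p+\bar n)\sum_{t\in I_j}\mathbb P[\tau=t]=(1/p+\bar n)\,\mathbb E[Z_j].
\]
The times after $\tau$ contribute
\[
\sum_{t\in I_j}\mathbb E\bigl[N_t\I[\tau<t]\bigr]\le(\ell-1)\bar n\,\mathbb E[Z_j].
\]
Adding these bounds and using $1/p\le\ell\bar n$, we obtain $\sum_{t\in I_j}\mathbb E[N_t]\le2\ell\bar n\,\mathbb E[Z_j]$.

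By (H), at least $(\lambda_-/\lambda)\bar n$ pedestrians are predicted in $A$, so $\theta_t\le\lambda N_t/(\lambda_-\bar n)$. Therefore,
\[
\frac1\ell\sum_{t\in I_j}\mathbb E[\theta_t]\le\frac{2\lambda}{\lambda_-}\,\mathbb E[Z_j].
\]
Averaging over $j$ and applying~\eqref{eq:blocks} proves~\eqref{eq:fraction}. An incomplete final block does not affect the limit.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We construct the sequence by simulating the rule. Call a time \emph{open} if at least $k$ states have margin zero, and \emph{closed} otherwise.

At an open time, \emph{attack} a state of margin zero that differs from the states of the preceding $k-1$ attacks. That is, give it score $B$ and give all other states score zero. Set all costs to zero at that time. At a closed time, set all scores to zero and set $c_t(\vec x,B)=1$ for every $\vec x$.

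These are egocentric scores of a crowd. To see this, place the states more than $2B$ apart and predict one pedestrian at distance $B$ from each state. In an attack, that pedestrian steps onto the attacked state. All other predictions are exact.

Every attack is a miss of the rule, and one trajectory visits all attacks. Hence any $M$ consecutive times include at most $k$ open ones. The number $T'$ of closed times is thus at least $(1-k/M)T$. At each closed time, the rule pays at least $n-k\ge(1-\varepsilon)n$. This proves the first inequality.

The sequence is now fixed. Form a random set $U$ by including each state independently with probability $k^*/k-\varepsilon$. Let $\R^*$ be zero on $U$ and $B$ elsewhere. Its misses are exactly the attacks on $U$.

We use Hoeffding's inequality~\cite{hoeffding}: a sum of $q$ independent $\{0,1\}$-valued variables exceeds its mean by at least $\varepsilon q$ with probability at most $e^{-2\varepsilon^2q}$, and the same bound holds below the mean. Each of the $T$ windows $[t,t+M-1]\cap[0,T-1]$ contains at most $k$ attacks, and these are on distinct states. The number that fall in $U$ is stochastically dominated by a binomial variable with parameters $k$ and $k^*/k-\varepsilon$. It therefore exceeds $k^*$ with probability at most $e^{-2\varepsilon^2k}$. Likewise,
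\[
\mathbb P\bigl[|U|<(k^*/k-2\varepsilon)n\bigr]\le e^{-2\varepsilon^2n}\le e^{-2\varepsilon^2k}.
\]
Since $(T+1)e^{-2\varepsilon^2k}<1$, some $U$ avoids all these events. The corresponding benchmark is $k^*$-in-$M$ valid, and its cost is
\[
(n-|U|)T'\le(1-k^*/k+2\varepsilon)nT' .
\]

For the last assertion, choose $\varepsilon\in(0,\beta/\alpha)$ so small that $1-\varepsilon>\mu(1-\beta/\alpha+2\varepsilon)$. Let $M\to\infty$ through values for which $\alpha M$ and $\beta M$ are integers, and take the largest admissible $T$. Then $\Cost_T(\R)-\mu\Cost_T(\R^*)$ grows exponentially in $M$, whereas $|\mathcal X|=n$ and $\Delta_T\le n$ grow at most linearly.
\end{proof}

\end{document}
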